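# Limits of Stratified Sketching for Group-Conditional Federated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction calibrates prediction sets on held-out data, which in many applications are spread across clients. To obtain coverage on overlapping groups in this setting, GC-FCP (Wen, Simeone and Xing, 2026) transmits one score sketch per *atom*, that is, per pattern of group memberships. The number $N$ of atoms can be exponential in the number of groups. We determine, in the large-sample limit, how much can be saved by sketching any other fixed collection of possibly overlapping strata.

Let $L$ be the largest number of groups containing one input. For every group family, a valid protocol with $o(N/\sqrt L)$ strata can be forced to output arbitrarily longer intervals than uncompressed GC-FCP on almost a $1-\alpha$ fraction of inputs, even if its sketches are lossless. For groups defined by $L$ categorical attributes, two-sided coverage error $\epsilon$ requires $N\min\{1,\epsilon^{-2}L^{-1/2}\}$ lossless sketches, which is tight up to a factor $O(\log L)$. With sketches of the T-Digest type it requires $\Theta(N/\epsilon)$ centroids, which GC-FCP attains. The main tool is a nearly tight estimate of the approximate rank of halfspaces.

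## 1 Introduction

A deployed model should report how uncertain it is. *Conformal prediction (CP)* does so by thresholding a score at a level calibrated on held-out data [Vovk et al., 2005]. When these data cannot leave the clients that hold them, the threshold must be computed from summaries.

*Federated CP* [Lu et al., 2023] merges one quantile sketch per client, while Humbert et al. [2023] aggregate local quantiles. Both target marginal coverage. FedCF [Srinivasan et al., 2025] exchanges group-level counts to control coverage gaps between groups.

In centralized settings, coverage on overlapping groups can be obtained by calibrating each group separately and taking a union [Barber et al., 2021]. Aldirawi and Guo [2026] analyze how conservative this is. A sharper approach is quantile regression on the group indicators [Jung et al., 2023; Gibbs et al., 2025].

GC-FCP [Wen et al., 2026] federates the regression approach. Its authors observe that a global sketch loses membership information and that per-group sketches count records twice. They therefore keep one T-Digest [Dunning and Ertl, 2019] per atom, which is efficient only when there are few atoms.

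These observations leave open whether other strata, with a better decoder, would avoid the cost. Pournaderi [2026] proves a lower bound for calibration with sketched covariates under covariate shift, but we know of no bound on the number of strata. Our contributions are the following (see Table 1).

- For **every** group family, we show that $\Omega(N/\sqrt L)$ strata are needed to be valid with sets of size comparable to those of GC-FCP (Theorem 5.1).
- For groups defined by categorical attributes, we show that a saving of nearly $\sqrt L$ is possible with lossless sketches. We determine the optimal coverage error up to a factor $O(\sqrt{\log L})$ (Theorem 5.2).
- For the same groups, we show that no choice of strata and compression levels reduces the coreset size of GC-FCP by more than a constant factor (Theorem 5.3).
- We show that uniformly approximating all halfspaces on $\{0,1\}^L$, within any fixed error below $1/2$, takes between $c\,2^L/\sqrt L$ and $C\,2^L\log L/\sqrt L$ features (Theorem 4.1).

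The closest precedent for the last result is the bound $\Omega(2^L/L)$ of Klivans and Sherstov [2010]. It concerns the subclass of majority functions and requires error of order $L^{-1/2}$. At constant error, the bounds we know of have the form $2^{\Omega(L)}$ [Razborov, 2003].

**Table 1:** Resources for coverage error $\epsilon\le c_\alpha$ with $L\ge2$ categorical attributes and fixed $\alpha$.

| Resource | GC-FCP | Lower bound | Upper bound |
|---|---|---|---|
| Strata (lossless sketches) | $N$ | $\Omega\big(N\min\{1,\frac{1}{\epsilon^2\sqrt L}\}\big)$ | $O\big(N\min\{1,\frac{\log L}{\epsilon^2\sqrt L}\}\big)$ |
| Centroids (digests) | $O(N/\epsilon)$ | $\Omega(N/\epsilon)$ | $O(N/\epsilon)$ |

## 2 Problem Setting

As in Wen et al. [2026], the target is a mixture $P=\sum_k\pi_kP_k$ of client distributions, and $S=s(X,Y)$ is a real score. A finite family $\mathcal G$ of groups covers $\mathcal X$. Define
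$$\Phi(x)=(\mathbf 1\{x\in G\})_{G\in\mathcal G},\qquad \mathcal F_{\mathcal G}=\{\beta^\top\Phi:\beta\in\mathbb R^{\mathcal G}\}.$$
The atoms $A\in\mathcal A$ are the nonempty level sets of $\Phi$, with values $\Phi_A$. Put $N=|\mathcal A|$, $L=\max_A\|\Phi_A\|_1$ and $\bar\alpha=\min\{\alpha,1-\alpha\}$. The letters $c$ and $C$ denote positive absolute constants.

**Stratified protocols:** A protocol fixes strata $B_1,\dots,B_M\subseteq\mathcal X$ before seeing data. They may overlap and need not be unions of atoms. The scores in each stratum are sketched and merged across clients. The server applies an arbitrary, possibly randomized, *decoder* to the result.

To isolate the information lost by stratification, we allow unlimited calibration data. We consider two kinds of summary.

- The *lossless summary* is
$$\Sigma(P)=\big(P(X\in B_i,\ S\le t)\big)_{i\le M,\ t\in\mathbb R}.$$
- A *digest summary* fixes ranks $0=\tau_{i,0}<\dots<\tau_{i,m_i}=1$ for each stratum. It reports $P(X\in B_i)$, the conditional score quantiles at these ranks, and the mean score between consecutive quantiles. Its size is $T=\sum_i m_i$. T-Digest with parameter $\delta$ has interior ranks $\sin^2(j\pi/\delta)$.

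**Coverage error:** Validity alone is achieved by predicting all of $\mathcal Y$, so it must be paired with a measure of efficiency. Theorem 5.1 uses set size. The other results use the two-sided error of a threshold $g\in\mathcal F_{\mathcal G}$,
$$\mathrm{err}(g,P)=\max_{G:\,P(X\in G)>0}\big|P(S\le g(X)\mid X\in G)-(1-\alpha)\big|.$$
Let $\mathcal P$ be the set of laws of $(X,S)$ with $S$ continuous and integrable. We write $\mathsf E_{\rm lossless}(M)$ for the minimax expected error over $\mathcal P$ among protocols with at most $M$ strata and output in $\mathcal F_{\mathcal G}$. We define $\mathsf E_{\rm digest}(T)$ in the same way for digests of size at most $T$.

**Product families:** In a *product family*, inputs have $L$ attributes $x_j\in\{0,\dots,q_j-1\}$ with $q_j\ge2$, and all combinations occur. The groups are $G_{j,v}=\{x_j=v\}$. Then $N=\prod_jq_j$, and $\mathcal F_{\mathcal G}$ consists of the additive functions. The ImageNet groups of Wen et al. are built from $L=2$ such attributes.

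**Scope:** The bounds concern what the pooled score distributions of fixed strata determine. They do not cover random subsampling, data-dependent coresets [Agarwal et al., 2013], or strata chosen interactively. Nor do they cover a server that reconstructs individual records by matching sampled score values across strata.

## 3 Preliminaries

**Large-sample GC-FCP:** With unlimited data and no compression, GC-FCP minimizes the pinball risk $\mathbb E_P\,\ell_\alpha(g(X),S)$ over $\mathcal F_{\mathcal G}$. For $P\in\mathcal P$, this risk is differentiable, and it is coercive in the values of $g$ on atoms of positive mass. A minimizer $g_P$ therefore exists, and its first-order conditions give
$$\mathrm{err}(g_P,P)=0.\tag{1}$$

**Approximate rank:** A *halfspace* is a vector $h\in\{0,1\}^{\mathcal A}$ of the form $h(A)=\mathbf 1\{t\le\beta^\top\Phi_A\}$. For a subspace $V\subseteq\mathbb R^{\mathcal A}$, define
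$$\omega(V)=\max_h\min_{v\in V}\|h-v\|_\infty=\max_h\ \max_{z\in V^\perp,\ \|z\|_1\le1}\langle z,h\rangle.\tag{2}$$
The second equality is linear programming duality. Norms and inner products use counting measure.

**Kashin subspaces:** We use the theorem of Kashin [1977] and Garnaev and Gluskin [1984], in its form for sign matrices [Mendelson et al., 2007]. For $1\le m\le N$, there is a matrix $\Gamma\in\{-1,1\}^{m\times N}$ such that
$$\Gamma z=0\quad\Longrightarrow\quad\|z\|_2\le C\sqrt{\frac{\log(eN/m)}{m}}\,\|z\|_1.\tag{3}$$

## 4 Approximating Halfspaces with Few Strata

### 4.1 Hiding a Hyperplane

Consider two models $S=\beta^\top\Phi(X)+\text{noise}$, with the same $\beta$ and with noise laws of disjoint supports. Atom-wise sketches distinguish them perfectly. The next lemma shows that a small correction makes their difference invisible to any given collection of few strata.

**Lemma 4.1 (Hidden hyperplane).** *There is an absolute constant $C_0\ge1$ with the following property. Let $(\Phi_A)_{A\in\mathcal A}$ be $N$ distinct binary vectors with at most $L$ ones each. Let $\dim V\le M\le N$ and $0<\lambda\le1/C_0$. Let $p_0,p_1$ be probability densities bounded by $1/\lambda$ and supported in $[-\lambda,\lambda]$ and $[\lambda,2\lambda]$, respectively.*

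*Then there are a random $\beta$ and random vectors $z_t\in V^\perp$, $t\in\mathbb R$, with $\int z_t\,dt=0$, such that, writing $u_A=\beta^\top\Phi_A$,*
$$\mathbb E\int\sum_A\big|z_t(A)-(p_0-p_1)(t-u_A)\big|\,dt\le C_0N\left(\lambda+\sqrt{\frac{M\sqrt L}{\lambda N}}\right),\tag{4}$$
$$\mathbb E\int\sum_Az_t(A)\,\mathbf 1\{t\le u_A+\lambda\}\,dt\ge(N-M)(1-C_0\lambda).\tag{5}$$

*Proof:* See Appendix A.1.

Sherstov [2013] uses random weights, followed by an exact correction, to hide a halfspace from low-degree polynomials. The hidden-direction constructions of Diakonikolas et al. [2017] are also related. Here the weights have a band-limited law, which makes distinct atoms exactly orthogonal on average. This allows an arbitrary subspace of nearly full dimension.

### 4.2 Approximate Rank of Halfspaces

**Theorem 4.1 (Approximate rank).** *Let $1\le M\le N$.*

*(i) For any $N$ distinct binary vectors with at most $L$ ones each, and any $V$ with $\dim V\le M$,*
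$$\omega(V)\ge c\Big(1-\frac MN\Big)\min\Big\{1,\sqrt{\frac{N}{M\sqrt L}}\Big\}.$$
*Moreover, for each $\epsilon<1/2$ there is $c_\epsilon>0$ such that $\omega(V)\le\epsilon$ implies $M\ge c_\epsilon N/\sqrt L$.*

*(ii) For a product family, there are at most $M$ sets of atoms, one of which is $\mathcal A$, whose indicators span a space $V$ with*
$$\omega(V)\le C\sqrt{\frac{N\log(eN/M)}{M\sqrt L}}.$$

*Proof:* See Appendix A.2.

Part (ii) follows Kashin's scheme of adding a random subspace to a low-frequency one. Binary attributes give the bounds for $\{0,1\}^L$ stated in Section 1. They also show that $\Omega(2^L)$ features are needed at error $cL^{-1/4}$.

## 5 Limits of Stratified Protocols

### 5.1 Set Size for Arbitrary Groups

The first bound allows any group family and any set-valued decoder. Take $\mathcal Y=\mathbb R$ and $s(x,y)=\log|y-f(x)|$ for a fixed model $f$, so that groups act multiplicatively on interval length. We write $|\cdot|$ for the Lebesgue measure of a set.

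**Theorem 5.1 (Few strata force large sets).** *Let $\eta\in(0,1)$ and $\rho\ge1$. Fix any group family and any*
$$M\le c(\bar\alpha\eta)^3N/\sqrt L$$
*strata. There are $g\in\mathcal F_{\mathcal G}$ and laws $P^0,P^1$ with the same covariate marginal and with $\Sigma(P^0)=\Sigma(P^1)$, such that:*

*(i) Under $P^0$, uncompressed GC-FCP outputs $\mathcal C^*(x)=[f(x)-e^{g(x)},f(x)+e^{g(x)}]$, which has coverage exactly $1-\alpha$ on every atom.*

*(ii) The output $\mathcal C$ of every decoder satisfies*
$$P^0\big(|\mathcal C(X)|\ge\rho\,|\mathcal C^*(X)|\big)\ge P^1\big(Y\in\mathcal C(X)\big)-\eta.$$

*Proof:* See Appendix B.1.

In particular, a protocol that is merely *marginally* valid produces sets $\rho$ times larger than those of GC-FCP with probability at least $1-\alpha-\eta$. The bound on $M$ does not depend on $\rho$, although the scale of the scores grows with $\log\rho$.

### 5.2 Coverage Error with Lossless Sketches

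**Theorem 5.2 (Number of strata).** *For a product family with $N\ge8$ and $1\le M\le N/2$,*
$$c\bar\alpha\min\Big\{1,\sqrt{\frac{N}{M\sqrt L}}\Big\}\le\mathsf E_{\rm lossless}(M)\le C\sqrt{\frac{N\log(eN/M)}{M\sqrt L}}.$$

*Proof:* See Appendix B.3.

The error never exceeds one, so the logarithm matters only when $M\ge N/\sqrt L$. There it is $O(\log L)=O(\log\log N)$. For small constant error, overlapping strata thus save a factor of nearly $\sqrt L$. For error below $c\bar\alpha L^{-1/4}$, they cannot save a factor of two.

### 5.3 Coverage Error with Digests

The saving disappears when the size of the digests is counted.

**Theorem 5.3 (Number of centroids).** *For a product family with $L\ge2$ and any $T\ge1$,*
$$\frac{\bar\alpha N}{192(4T+N)}\le\mathsf E_{\rm digest}(T)\le\frac{2N}{T}.$$
*The lower bound holds even if the strata and ranks may depend on the covariate marginal.*

*Proof:* See Appendix B.4.

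The upper bound is the atom-wise argument of Wen et al. Their coreset has $\Theta(\delta N)$ centroids and rank error $O(1/\delta)$, so this trade-off is optimal among stratified digests.

## 6 Examples

The lower bounds in Theorems 5.1 and 5.2 use only the dimension of the span of the stratum indicators, so $M$ may be read as this dimension.

Consider a product family with $q$ values per attribute, and sketch all intersections of at most $j$ groups. This is the information available in approximate inclusion–exclusion [Linial and Nisan, 1990]. The span has dimension $N\,\mathbb P(\mathrm{Bin}(L,1-1/q)\le j)$. Fix $\alpha$ and $\eta$.

**Per-group sketches:** For $L=2$ and $j=1$, the dimension is $2q-1$, while $N=q^2$. Theorem 5.1 applies for large $q$. No correction for double counting can then make per-group sketches competitive.

**Binary attributes:** For $q=2$ and $j\le L/2-\sqrt{L\log L}$, Hoeffding's inequality bounds the dimension by $N/L^2$. For large $L$, even intersections of nearly half the attributes are insufficient.

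**Large alphabets:** For $j=L-1$, the dimension is at most $NL/q$. When $q/L^{3/2}$ is large, sketching every intersection other than the atoms is still insufficient.

## 7 Conclusion

Among protocols that sketch fixed strata, the dependence of GC-FCP on the number of atoms cannot be removed. Lossless sketches save at most a factor of order $\sqrt L$, and nearly achieve this on product families. On these families, digests save at most a constant factor.

A factor $O(\log L)$ in the optimal number of lossless sketches remains open, as does the trade-off between strata and rounds of interaction. The constants have not been optimized and say little about small families.

# Supplementary Material

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

**Step 1: Construction.** Let the coordinates of $\beta$ be independent with the Jackson density
$$\mu(y)=\frac{3}{8\pi}\Big(\frac{\sin(y/4)}{y/4}\Big)^4.$$
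This density is even, has variance $12$, and has Fourier transform supported in $[-1,1]$. In particular, $\mathbb Eu_A=0$ and $\mathbb Eu_A^2\le12L$.

Fix a real Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$, so that $\kappa*\mu=\mu$. Put $p=p_0-p_1$ and $w=p-p*\kappa$. Then
$$w*\mu\equiv0,\qquad\int w=0,\qquad\|w-p\|_1\le C\lambda,\qquad\int(13+t^2)w(t)^2\,dt\le C/\lambda.\tag{6}$$
The first two statements are immediate. The third follows from $\|p_i*\kappa-\kappa\|_1\le2\lambda\|\kappa'\|_1$ for $i=0,1$. For the fourth, $p$ is supported in $[-2,2]$ with $\int p^2\le2/\lambda$, while $|(p*\kappa)(t)|\le2\sup_{|y|\le2}|\kappa(t-y)|$.

Let $\Pi$ be the orthogonal projection onto $V$, and set
$$\psi_t(A)=w(t-u_A),\qquad z_t=(I-\Pi)\psi_t,\qquad h_t(A)=\mathbf 1\{t\le u_A+\lambda\}.$$
Then $z_t\in V^\perp$ and $\int z_t\,dt=0$.

**Step 2: Orthogonality.** Let $A\ne A'$, and choose a coordinate $G$ in which $\Phi_A$ and $\Phi_{A'}$ differ. Exactly one of $u_A,u_{A'}$ involves $\beta_G$. Averaging over $\beta_G$ and using $w*\mu\equiv0$ gives
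$$\mathbb E[\psi_t(A)\psi_t(A')]=0\quad\text{for every }t.\tag{7}$$

Next,
$$\int\psi_t(A)h_t(A')\,dt=\int_{-\infty}^{\lambda}w(t+u_{A'}-u_A)\,dt.$$
For $A\ne A'$, the difference $u_{A'}-u_A$ is $\pm\beta_G$ plus an independent term. Since $\mu$ is even and $w\in L^1$, Fubini's theorem shows that this integral has mean zero. For $A=A'$, it equals $\int_{-\infty}^\lambda w\ge1-\|w-p\|_1$. Hence
$$\mathbb E\int\langle z_t,h_t\rangle\,dt=\operatorname{tr}(I-\Pi)\int_{-\infty}^\lambda w,$$
which proves (5) when $C_0$ is large enough.

**Step 3: Size of the correction.** By (7),
$$\mathbb E\|\Pi\psi_t\|_2^2=\sum_A\Pi_{AA}\,\mathbb E\,w(t-u_A)^2,$$
where $\Pi_{AA}\ge0$ and $\sum_A\Pi_{AA}\le M$. For each $A$, (6) gives
$$\int\Big(1+\frac{t^2}{L}\Big)\mathbb E\,w(t-u_A)^2\,dt=\int\Big(1+\frac{t^2+\mathbb Eu_A^2}{L}\Big)w(t)^2\,dt\le\frac C\lambda.$$
We also have $\int(1+t^2/L)^{-1}dt=\pi\sqrt L$. Two applications of Cauchy–Schwarz therefore yield
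$$\mathbb E\int\|\Pi\psi_t\|_1\,dt\le\sqrt N\;\mathbb E\int\|\Pi\psi_t\|_2\,dt\le\sqrt N\,\big(\pi\sqrt L\big)^{1/2}\,(CM/\lambda)^{1/2}.$$
The left side of (4) is at most this quantity plus $N\|w-p\|_1$. This proves (4). ∎

### A.2 Proof of Theorem 4.1

**Step 1: Lower bound.** Apply Lemma 4.1 with uniform densities on $[0,\lambda]$ and $[\lambda,2\lambda]$. Each $h_t$ is a halfspace, so (2) gives $\langle z_t,h_t\rangle\le\omega(V)\|z_t\|_1$. Integrating, taking expectations, and using (4) and (5), we obtain
$$\omega(V)\ge\frac{(1-M/N)(1-C_0\lambda)}{2+C_0\lambda+C_0\sqrt{M\sqrt L/(\lambda N)}}.$$
The choice $\lambda=1/(2C_0)$ proves the first claim of (i).

If $M\le\lambda^3N/\sqrt L$, the right side is at least $(1-\lambda^3)(1-C_0\lambda)/(2+2C_0\lambda)$. This exceeds any given $\epsilon<1/2$ when $\lambda$ is small, which proves the second claim.

**Step 2: Halfspaces have small high-degree part.** We recall the standard influence bound [Blais et al., 2010; O'Donnell, 2014, Chapters 2 and 8]. Give the product space the uniform law, and let $h=\sum_{J\subseteq[L]}h_J$ be the Efron–Stein decomposition of a halfspace. Then
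$$\sum_J|J|\,\mathbb Eh_J^2=\frac12\sum_j\mathbb P\big(h(x)\ne h(x^{(j)})\big),$$
where $x^{(j)}$ is $x$ with coordinate $j$ resampled.

Draw independent uniform points $x^0,x^1$. For $\sigma\in\{0,1\}^L$, set $H(\sigma)=2h(x_1^{\sigma_1},\dots,x_L^{\sigma_L})-1$. Given $x^0,x^1$, the function $H$ is increasing or decreasing in each bit. For uniform $\sigma$, flipping bit $j$ therefore changes $H$ with probability $|\mathbb E_\sigma[H(\sigma)(-1)^{\sigma_j}]|$. By Bessel and Cauchy–Schwarz, these probabilities sum to at most $\sqrt L$.

Averaging over $x^0,x^1$ gives $\sum_J|J|\,\mathbb Eh_J^2\le\sqrt L/2$. With $h^{\rm low}=\sum_{|J|\le L/4}h_J$, it follows that
$$\|h-h^{\rm low}\|_2^2\le2N/\sqrt L.\tag{8}$$

**Step 3: The sets.** If $M/N<4e^{-L/8}$, then $M\sqrt L/N<5$. The bound in (ii) is then trivial for $C\ge3$, so assume otherwise.

For each point $y$ with at most $L/4$ nonzero coordinates, take the set
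$$\{x:\ x_j=y_j\text{ whenever }y_j\ne0\}.$$
These sets include $\mathcal A$. Their indicators span all functions of at most $L/4$ coordinates, and hence every $h^{\rm low}$. By Hoeffding's inequality, there are at most $Ne^{-L/8}\le M/4$ of them. In particular, $M\ge4$.

Take $\Gamma$ from (3) with $m=\lfloor M/2\rfloor$. For each row, add the set on which that row equals $+1$. If $z$ is orthogonal to all the indicators, then $\Gamma z=0$ and $\langle z,h^{\rm low}\rangle=0$. By (8) and (3),
$$\langle z,h\rangle\le\|z\|_2\sqrt{2N/\sqrt L}\le C\sqrt{\frac{N\log(eN/M)}{M\sqrt L}}\,\|z\|_1.$$
Now apply (2). ∎

## B Proofs for Section 5

For the lower bounds, we fix one representative point in each atom and use distributions supported on these points. Every stratum indicator is then a vector in $\mathbb R^{\mathcal A}$.

### B.1 Proof of Theorem 5.1

**Step 1: Equal summaries.** Let $V$ be the span of the stratum indicators, and put $\lambda=\bar\alpha\eta/(4C_0)$. With $c=(4C_0)^{-3}$, the hypothesis reads $M\le\lambda^3N/\sqrt L$.

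Let $p_0$ be uniform on $[-(1-\alpha)\lambda,\alpha\lambda]$, and let $p_1$ be uniform on $[\lambda,2\lambda]$. In the notation of Lemma 4.1, define
$$e(A,t)=z_t(A)-(p_0-p_1)(t-u_A),\qquad e_A=\int|e(A,t)|\,dt.$$
By (4), we can fix $\beta$ with $\sum_Ae_A\le\bar\alpha\eta N/2$. We also have $\int e(A,t)\,dt=0$ for every $A$.

Choose a compactly supported function $v(A,\cdot)\ge0$ such that $e^+(A,\cdot)+v(A,\cdot)$ has mass $(1-\alpha)e_A/\bar\alpha$ below $u_A$ and mass $\alpha e_A/\bar\alpha$ above it. This is possible because both targets are at least $e_A$. Set
$$q^0(A,t)=p_0(t-u_A)+e^+(A,t)+v(A,t),$$
$$q^1(A,t)=p_1(t-u_A)+e^-(A,t)+v(A,t).$$
Both give atom $A$ mass $1+e_A/\bar\alpha$, and $q^0(\cdot,t)-q^1(\cdot,t)=z_t\in V^\perp$.

Put $D=\max\{1,\log(2\rho/\eta)\}$ and $\Lambda=D/\lambda$. Under $P^i$, draw $(X,t)$ from the normalized $q^i$, and set $S=\Lambda t$ and $Y=f(X)\pm e^S$ with an independent fair sign. The two laws have the same covariate marginal and the same summary.

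**Step 2: GC-FCP.** Let $g=\Lambda\beta^\top\Phi$. Under $P^0$, every atom has exactly a $1-\alpha$ fraction of its mass below $g$, and positive score density around $g$. Thus $g$ uniquely minimizes the pinball risk on each atom. This proves (i).

**Step 3: Other decoders.** The component $p_1(t-u_A)$ has probability at least $1-\eta/2$ under $P^1$. Given this component and $X$, the score is uniform on $[g(X)+D,\,g(X)+2D]$. The conditional density of $Y$ is then at most $1/(De^D|\mathcal C^*(X)|)$. Consequently,
$$P^1\big(Y\in\mathcal C(X),\ |\mathcal C(X)|<\rho|\mathcal C^*(X)|\big)\le\frac\eta2+\frac{\rho}{De^D}\le\eta.$$
The pair $(\mathcal C,X)$ has the same law under $P^0$ and $P^1$, which proves (ii). ∎

### B.2 An Anchoring Lemma

For a product family, let $r(x)$ count the nonzero coordinates of $x$. Call $x$ an *anchor* if $r(x)\le1$. Let $\mathcal G^+=\{G_{j,v}:v\ge1\}$. Each group in $\mathcal G^+$ contains exactly one anchor, and $r=\sum_{G\in\mathcal G^+}\mathbf 1_G$.

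Let $\nu_0,\nu_1$ be finite measures of equal positive mass on $\{x\ne0\}\times\mathbb R$. Put $W_G=(\nu_0+\nu_1)(G\times\mathbb R)$ and $b=\lceil2/\bar\alpha\rceil$. For $g\in\mathcal F_{\mathcal G}$ and $\zeta>0$, define a measure $a_{g,\zeta}$ as follows.

- The anchor of $G\in\mathcal G^+$ has mass $bW_G$, or mass one if $W_G=0$.
- The anchor $0$ has $b$ times the combined mass of $\nu_0$, $\nu_1$ and the other anchors.
- The score at anchor $x$ is uniform on $[g(x)-\zeta,\,g(x)+\zeta]$.

Let $P^i$ be the normalization of $a_{g,\zeta}+\nu_i$.

**Lemma B.1 (Anchoring).** *Suppose that $\nu_0,\nu_1$ give no mass to $\{s=g(x)\}$, and that*
$$\theta:=\frac{\int r(x)\big(\mathbf 1\{s\le g(x)\}-(1-\alpha)\big)\,d(\nu_0-\nu_1)}{\int r(x)\,d(\nu_0+\nu_1)}>0.$$
*For all sufficiently small $\zeta$, every $\hat g\in\mathcal F_{\mathcal G}$ satisfies*
$$\mathrm{err}(\hat g,P^0)+\mathrm{err}(\hat g,P^1)\ge\bar\alpha\theta/4.$$
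*If the two summaries agree, every decoder therefore has expected error at least $\bar\alpha\theta/8$ under one of the two laws.*

*Proof.* Under either law, the mass that $a_{g,\zeta}$ puts on an anchor is at least a $1-\bar\alpha/2$ fraction of the mass of its group. For the anchor $0$ we use the group $G_{1,0}$.

If $|\hat g-g|>\zeta$ at some anchor, the coverage of its group is at most $\bar\alpha/2$ or at least $1-\bar\alpha/2$. The error is then at least $\bar\alpha/2$, which suffices because $\theta\le1$.

Otherwise $|\hat g-g|\le2L\zeta$ everywhere. Indeed, an additive function $F$ satisfies $F(x)=\sum_jF(x_j\mathbf e_j)-(L-1)F(0)$, where $\mathbf e_j$ is the $j$th unit vector. Define
$$D_G^i=\int_{G\times\mathbb R}\big(\mathbf 1\{s\le\hat g(x)\}-(1-\alpha)\big)\,d(a_{g,\zeta}+\nu_i).$$
The anchor measure cancels in $D_G^0-D_G^1$. Since $(\nu_0+\nu_1)\{|s-g(x)|\le2L\zeta\}\to0$ as $\zeta\to0$, for small $\zeta$ and all such $\hat g$ we have
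$$\sum_{G\in\mathcal G^+}(D_G^0-D_G^1)\ge\frac34\,\theta\sum_{G\in\mathcal G^+}W_G.$$
On the other hand,
$$|D_G^0-D_G^1|\le(1+b)W_G\big(\mathrm{err}(\hat g,P^0)+\mathrm{err}(\hat g,P^1)\big).$$
This also holds when $W_G=0$, since the left side then vanishes. The claim follows from $1+b\le3/\bar\alpha$. ∎

### B.3 Proof of Theorem 5.2

**Step 1: Lower bound.** On the $N-1$ atoms $x\ne0$, let
$$V=\operatorname{span}\{1,\ 1/r,\ \mathbf 1_{B_1}/r,\dots,\mathbf 1_{B_M}/r\}.$$
Its dimension is at most $M+2$, and $M+2\le\min\{3M,\frac67(N-1)\}$. Theorem 4.1(i) gives
$$\omega(V)\ge c\min\Big\{1,\sqrt{N/(M\sqrt L)}\Big\}.$$

By (2), there are a halfspace $h$ and a nonzero $z'\in V^\perp$ with $\langle z',h\rangle=\omega(V)\|z'\|_1$. Since $\mathcal F_{\mathcal G}$ contains the constants, shifting and scaling gives $g\in\mathcal F_{\mathcal G}$ with $g\ge2$ where $h=1$ and $g\le-1$ where $h=0$.

Put $z=z'/r$, and let $\nu_0=z^+\otimes\mathrm{Unif}[0,1]$ and $\nu_1=z^-\otimes\mathrm{Unif}[0,1]$. The orthogonality relations give the following.

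- From $z'\perp1/r$, the two measures have equal mass.
- From $z'\perp\mathbf 1_{B_i}/r$, the anchored laws have equal lossless summaries.
- From $z'\perp1$, we have $\theta=\omega(V)$.

Lemma B.1 now proves the lower bound.

This example also has a finite form. The linear program (2) has rational data, so $z$ can be taken integer-valued. Replace each uniform score law by a fine grid on the same interval, which does not affect the proof of Lemma B.1. Then $P^0,P^1$ are the empirical laws of two calibration sets with identical score lists in every stratum.

**Step 2: Strata for the upper bound.** Put $\gamma=M/N$. We may assume $\gamma\sqrt L\ge8$, since otherwise the bound is trivial.

Split the attributes into two parts, each of size at least $L/3$. For a part $J$, a *$J$-fiber* is obtained by fixing all attributes outside $J$. It is a product space with $N_J\ge2^{L/3}$ atoms, and $\gamma N_J/2\ge1$.

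In every fiber of each part, take the sets of Theorem 4.1(ii) with budget $\lfloor\gamma N_J/2\rfloor\ge\gamma N_J/4$. This uses at most $M$ strata, and each fiber is itself a stratum. Within any fiber, all halfspaces are approximated to error at most
$$\omega_*=C\sqrt{\log(e/\gamma)/(\gamma\sqrt L)}.$$

**Step 3: Decoder.** Choose any $Q\in\mathcal P$ with $\Sigma(Q)=\Sigma(P)$, and output $g=g_Q$.

Let $\xi$ be the sum of the score marginals of $P$ and $Q$. Let $z_s(x)$ be the density with respect to $\xi$ of the restriction of $P-Q$ to atom $x$. For $\xi$-almost every $s$, the vector $z_s$ is orthogonal to every stratum indicator. On a fiber $F$, the function $\mathbf 1\{s\le g(x)\}$ is a halfspace, so
$$\Big|\sum_{x\in F}z_s(x)\mathbf 1\{s\le g(x)\}\Big|\le\omega_*\sum_{x\in F}|z_s(x)|.$$

Each group $G=G_{j,v}$ is a disjoint union of $J$-fibers, where $J$ is the part not containing $j$. In particular, $P(X\in G)=Q(X\in G)$. Summing over these fibers and integrating in $s$ gives
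$$\big|P(X\in G,\,S\le g(X))-Q(X\in G,\,S\le g(X))\big|\le2\omega_*P(X\in G).$$
Together with (1) for $Q$, this yields $\mathrm{err}(g,P)\le2\omega_*$. ∎

### B.4 Proof of Theorem 5.3

**Step 1: Upper bound.** The claim is trivial if $T<N$. Otherwise, use the atoms as strata with ranks $j/m$, where $m=\lfloor T/N\rfloor$. Output $g_Q$ for any $Q\in\mathcal P$ with the observed digests.

The laws $P$ and $Q$ have equal atom masses, and their conditional distribution functions on each atom differ by at most $1/m$. By (1), the error is at most $1/m\le2N/T$.

**Step 2: A threshold far from the digest boundaries.** Let $\mathcal B=\{x:r(x)\ge2\}$ and $n=|\mathcal B|$. Since $\mathcal B$ contains all $x$ with $x_1\ne0$ and $x_2\ne0$, we have $n\ge N/4$.

Let $u\in\mathcal F_{\mathcal G}$ be three times the mixed-radix numbering of the atoms, so that its values are at least $3$ apart. Let $\nu$ give each $x\in\mathcal B$ mass $1/r(x)$, with score uniform on $I_x=[u(x),u(x)+1]$.

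For $t\in[0,1]$ and $\zeta<1$, consider the normalization of $a_{u+t,\zeta}+\nu$, with anchor masses computed from $\nu_0=\nu_1=\nu$. Its covariate marginal does not depend on $t$, $\zeta$ or the protocol. Distinct atoms have disjoint score ranges, in a fixed order. Hence the digest quantiles lying inside the intervals $I_x$ do not depend on $t$ or $\zeta$.

There are at most $T$ such quantiles. They cut the intervals $I_x$ into at most $T+n$ pieces of total length $n$. Let $\Delta_x(t)$ be the distance from $u(x)+t$ to the nearest endpoint of a piece. A piece of length $\ell$ contributes $\ell^2/4$ to $\int_0^1\sum_x\Delta_x(t)\,dt$. By Cauchy–Schwarz, some $t$ satisfies
$$\sum_{x\in\mathcal B}\Delta_x(t)\ge\frac{n^2}{4(T+n)}.$$
Fix this $t$, and write $g=u+t$ and $\Delta_x=\Delta_x(t)$.

**Step 3: Perturbation.** Let $\varphi$ be the odd function that vanishes outside $(-1,1)$, equals $-1/6$ on $(-1,-1/2)$, and equals $1/2$ on $(-1/2,0)$. Then
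$$\int\varphi=0,\qquad\int y\,\varphi(y)\,dy=0,\qquad\int_{-1}^0\varphi=\frac16.$$
Obtain $\nu_0$ and $\nu_1$ from $\nu$ by multiplying the density on $I_x$ by $1\pm\varphi((s-g(x))/\Delta_x)$, with the plus sign for $\nu_0$. Leave the density unchanged if $\Delta_x=0$.

Each perturbation stays within one piece, preserves mass and first moment, and keeps the density positive. It therefore changes no stratum mass, digest quantile or cluster mean. The anchor masses are also unchanged, since $\nu_0+\nu_1=2\nu$. Finally,
$$\theta=\frac{\sum_x\Delta_x/3}{2n}\ge\frac{n}{24(T+n)}\ge\frac{N}{24(4T+N)}.$$
Lemma B.1 gives the lower bound. ∎
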